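# Client-Side Recovery of Every Retained Feature Vector from High-Precision Softmax Heads in Federated Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Probing a federated ridge head exposes aggregate statistics, which do not determine individual records in general. We show that probing a softmax head exposes the feature vector of every record, including records whose owners never request deletion.

The model is $\ell_2$-regularized $c$-class logistic regression with an intercept, trained on $n$ bounded features of dimension $d\ge c-1$. The server broadcasts the retrained head to high precision while other clients stay quiet. A client that repeatedly replaces $2c$ crafted records of its own recovers any set of distinct features. Time and bits of precision are polynomial in the input size, the norm of the head, and the logarithm of the inverse feature separation.

We determine the cost for smoothed features when $c$ is fixed, regularization is proportional to $n$, and $\log^2n\le d\le n$. With $O(\log^3n)$-bit heads, $n^{1+o(1)}$ responses suffice and $n^{1-o(1)}$ can be necessary. The precision threshold is $\Theta(\log^2n/\log d)$ bits. Above it, a polynomial-time attack succeeds under arbitrary errors. Below it, a suitable server protects almost all uniformly random features from every attacker holding at most $\sqrt n$ records at a time. The same order of precision suffices for a nonadaptive client submitting only genuine examples, provided that their gradients stably span the parameter space and duplicates are accepted.

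## 1 Introduction

Exact federated unlearning requires the shared model to match retraining after every addition or deletion. A practical design freezes a feature extractor and retrains only a linear head. Any participant can then observe how the optimum reacts to changes in its own data.

Quan and Montana [1] study this channel for the ridge protocol of [2]. Their client identifies the regularized Gram matrix and the feature–label moment from $\lceil d/c\rceil$ probe responses. It obtains deleted aggregates by differencing two such states. A ridge head depends on nothing else, so its leakage stops at second moments. The usual linear probe is trained with cross-entropy and has no such compact summary. We ask how much it reveals about the records that remain.

Other guarantees for convex heads concern one missing record. Bertran et al. [3] reconstruct a deleted sample with help from public data. Balle et al. [4] recover one record of a generalized linear model when all the others are known. Attacks on whole batches give the adversary more control. Wang et al. [5] use tensor decomposition to recover a linearly independent batch from a gradient at a network chosen by the server. Fowl et al. [6] and Diana et al. [7] let a malicious server craft parameters that isolate examples. Our client neither sets the parameters nor receives gradients. Under standard regularization, its $2c$ records move the head by only $O(c/n)$, and $n$ may far exceed $d$.

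Cohen et al. [8] prove that perfect retraining can expose almost all undeleted data to an attacker controlling few points. Their tasks are constructed to contain counting queries. Their attack uses only deletions and tolerates large errors. Ours needs additions and accurate broadcasts, but it applies to ordinary logistic regression. To our knowledge, no polynomial-time recovery of all training features through this interface was known.

We make three contributions. First, we give such an attack for heads with an intercept and $d\ge c-1$, during a quiet interval (Theorem 1). Second, we give a version using unmodified attacker data, under a spanning condition and with duplicates allowed (Theorem 2). Third, we prove lower bounds that match the precision up to a constant factor and the response count up to $n^{o(1)}$ (Theorem 3). The last two contributions concern smoothed features in the parameter range stated in the abstract. Two different settings of the attack attain the two optima.

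Several tools are borrowed. Steering a model through its stationarity equation appears in data poisoning [9]. Finite differences have been used to identify sums of ridge functions [10]. Our decoder is the multivariate matrix-pencil form of Prony's method [11], closely related to simultaneous diagonalization of tensors [12]. The leave-one-out conditioning argument follows smoothed tensor analysis [13]. The server in our lower bound uses polynomial approximate sufficient statistics [14].

## 2 Background

A record consists of a feature $f\in\mathbb R^d$ with $\|f\|\le1$ and a label $y\in\{1,\dots,c\}$, where $c\ge2$. Put $x=(1,f)$, let $p$ be the softmax map, and let $\psi(u)=1/(1+e^{-u})$. For a head $W\in\mathbb R^{(d+1)\times c}$,

$$
\ell(W;f,y)=-\ln p_y(W^\top x),\qquad \nabla\ell=x\,(p(W^\top x)-e_y)^\top .
$$

The honest clients hold $n$ records, with objective $F(W)=\sum_i\ell(W;f_i,y_i)+\frac\gamma2\|W\|^2$. Thus

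$$
\nabla F(W)=\sum_{i=1}^n x_i\,p(W^\top x_i)^\top-G+\gamma W,\qquad G=\sum_{i=1}^n x_ie_{y_i}^\top. \tag{1}
$$

We call $(\{f_i\},G,\gamma)$ the *state*. It determines the retrained head for every possible probe. In particular, labels enter only through $G$.

Heads carry the Frobenius norm, linear maps carry the operator norm, and $\log$ has base two. Every retrained head lies in $\mathcal W=\{W:W\mathbf 1=0\}$, which has dimension $D=(d+1)(c-1)$. We work in this space and write $W_f$ for $W$ without its intercept row.

For real $W$, we have $\|\nabla\ell\|\le2$ and $0\preceq\nabla^2\ell\preceq I$. If $z\in\mathbb C^c$ has all $|\operatorname{Im}z_a|\le1$, then $\operatorname{Re}\sum_ae^{z_a}\ge\cos(1)\sum_a|e^{z_a}|$. Hence $\|p(z)\|_1\le2$, and Cauchy's estimate gives

$$
|\psi^{(j)}(u)|\le2\,j!\quad(u\in\mathbb R),\qquad \|\nabla\ell(W)\|\le5\quad(\|\operatorname{Im}W\|\le\tfrac12). \tag{2}
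$$

The gradient is holomorphic in the latter region.

## 3 Threat Model

In each round, the attacker deletes its previous batch and adds a new batch of valid records. It never deletes another client's data. The honest records stay fixed during the attack. If $Q(W)$ is the sum of the attacker's current loss gradients, the retrained head solves

$$
\nabla F(W)+Q(W)=0. \tag{3}
$$

A *$b$-bit server* returns any point within $2^{-b}$ of this solution. Its errors may be adversarial, so the definition covers both rounding and approximate retraining.

The baseline $W_0$ is the retrained head for the attacker's initial batch. The attacker knows an integer

$$
L\ge\max\{8,\,n,\,d,\,c,\,\gamma,\,1/\gamma,\,e^{\|W_0\|}\}.
$$

It need not know $n$ or $\gamma$ in Theorem 1. Costs depend on $\log L$, so replacing $L$ by a fixed power changes only constants. The attacker *recovers the state* if it outputs $n$, every $f_i$ up to order, $G$, and $\gamma$, each within $1/L$.

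Our sharp bounds use two further definitions.

* In the *standard regime*, $c$ and $\lambda>0$ are fixed, $\gamma=\lambda n$, $\log^2n\le d\le n$, and $n\to\infty$. Heads then have bounded norm, and $L$ is a fixed power of $n$. Constants may depend on $c$, $\lambda$, and this power.
* Features are *smoothed* if each coordinate of each feature has conditional density at most $L$, given all other coordinates of all features. An example is any dataset perturbed, within the unit ball, by independent uniform noise of width $1/L$ in each coordinate. Labels are arbitrary.

### 3.1 Identification from Higher Moments

Fix positive integers $k,r\le L$ and a matrix $\Pi\in\mathbb R^{k\times d}$ with $\|\Pi\|\le1$. Put $z_i=(1,\Pi f_i)$ and form the Vandermonde matrix

$$
V=(z_i^\alpha)_{|\alpha|=r,\ i\le n}\in\mathbb R^{N\times n},\qquad N=\binom{r+k}{k}.
$$

Its rows evaluate all monomials of degree at most $r$ in $\Pi f_i$. We say that $(\Pi,r)$ *resolves* the data if $\sigma_n(V)\ge L^{-r}$.

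**Theorem 1 (recovery of all retained features).** *Let $d\ge c-1$, and suppose the attacker's choice of $(\Pi,r)$ resolves the data. There is $b=O(r\log L)$ such that, against every $b$-bit server, an attacker holding $2c$ records at a time recovers the state with probability at least $1-2/L$. It uses*

$$
T=O\!\left(dc+r^2\binom{2r+k+1}{k+1}\right)
$$

*responses and time polynomial in $T$ and $\log L$. All submitted features lie within $1/L$ of one prescribed vector $\bar f$ with $\|\bar f\|\le1-1/L$.*

The proof has three steps, established in Supplements A–C. The first turns broadcasts into gradient evaluations at chosen points.

**Proposition 1 (local gradient access).** *Let $d\ge c-1$. There is $\rho=L^{-O(1)}$ with the following property for every integer $t\ge1$ and a suitable $b=O(t\log L)$. After $O(dc)$ responses, the attacker of Theorem 1 knows a point $W_\circ\in\mathcal W$ with $\|W_\circ\|\le\ln L+2$. It can then evaluate $\nabla F$ within $L^{-t}$ at any point of $\mathcal W$ within $\rho$ of $W_\circ$, using $O(t)$ responses per evaluation.*

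Next the attacker varies only the odds of class 1. For a small shift $\theta$ and $v=(v_0,v')\in\mathbb R^{k+1}$, set

$$
Y(v)=W_\circ+\begin{pmatrix}\theta+v_0\\ \Pi^\top v'\end{pmatrix}(e_1-\mathbf 1/c)^\top .
$$

Let $u_i$ be the log-odds of class 1 for record $i$ at $W_\circ$. By (1),

$$
h(v):=\nabla F(Y(v))e_1=\sum_i x_i\,\psi(u_i+\theta+v\cdot z_i)+\text{an affine function of }v .
$$

With $m=2r$, it follows that

$$
\partial^\alpha h(0)=\sum_i a_i z_i^\alpha x_i\quad(|\alpha|=m),\qquad a_i=\psi^{(m)}(u_i+\theta). \tag{4}
$$

For a ridge head, these derivatives vanish. For a softmax head, they are weighted higher moments of the data. Although $v$ has only $k+1$ coordinates, each moment contains the full vectors $x_i$. This is what allows an almost linear response count.

**Proposition 2 (moment extraction).** *For a suitable random $\theta$, all $|a_i|$ lie between $L^{-O(r)}$ and $L^{O(r)}$ with probability at least $1-1/L$. For every constant $C$, all vectors (4) can be computed within $L^{-Cr}$ from $(2m+1)\binom{m+k+1}{k+1}$ local gradient evaluations of accuracy $L^{-O_C(r)}$.*

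**Proposition 3 (stable decoding).** *Suppose $(\Pi,r)$ resolves the data and the weights obey these bounds. Let the vectors (4) be given within $\epsilon=L^{-Cr}$, for a large enough constant $C$. A polynomial-time algorithm then returns $n$ and every $x_i$ within $L^{O(r)}\epsilon$, with probability at least $1-1/L$. The constant in $O(r)$ does not depend on $C$.*

**Proof of Theorem 1.** Apply the propositions with $C$ large and $t=O(r)$. This gives the stated costs and recovers the features within $L^{-C'r}$, for any desired constant $C'$. Subtracting $\sum_ix_ip(Y^\top x_i)^\top$ from $\nabla F(Y)$ leaves $\gamma Y-G$. Two evaluations at distance $\rho$ therefore give $\gamma$ and $G$, with errors amplified by at most $L^{O(1)}$. ∎

A resolving pair can be chosen without seeing the features, given $n$.

**Corollary 1 (responses and precision).** *The attack recovers the state at the costs below. Row (a) holds with probability at least $1-3/L$. Rows (b)–(d) hold in the standard regime with probability $1-o(1)$. In row (b), $\delta,\varepsilon\in(0,1)$ are fixed.*

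| | Features | Responses | Bits $b$ |
|---|---|---|---|
| (a) | Arbitrary, pairwise distances $\ge1/L$, $d\ge c-1$ | $O(dc+n^4)$ | $O(n\log L)$ |
| (b) | Arbitrary, pairwise distances $\ge\delta$ | $n^{1+\varepsilon}$ | $(\log n)^{O(1/\varepsilon)}$ |
| (c) | Smoothed | $n^{1+o(1)}$ | $O(\log^3n)$ |
| (d) | Smoothed | $n^2(\log n)^{O(1)}$ | $O(\log^2n/\log d)$ |

Supplement D gives the proof.

When $d\ge n^{\Omega(1)}$, row (d) needs only inverse-polynomial accuracy. Fresh independent Gaussian noise of polynomial variance can then be averaged away by repeating each probe polynomially often. In this range, such noise does not prevent polynomial-time recovery, even if it makes each release differentially private on its own.

### 3.2 Attacker-Data Additions

The records in Theorem 1 pass norm and ownership checks, but the encoder need not be able to produce them. The next attack submits only existing examples with their true labels. Its initial batch is empty. Like the attacker-data experiments in [1], it assumes that duplicates are accepted.

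**Theorem 2 (recovery with genuine examples).** *Consider smoothed features in the standard regime. Suppose the attacker owns $P=O(d)$ records whose losses $\ell_1,\dots,\ell_P$ satisfy*

$$
\sum_{a=1}^P\langle X,\nabla\ell_a(W_0)\rangle^2\ge\|X\|^2/L^2\qquad(X\in\mathcal W). \tag{5}
$$

*There are $M=O(\log n/\log d)$ and $b=O(\log^2n/\log d)$ with the following property. The attacker submits, in any fixed order, every multiset of at most $M$ of these records to a $b$-bit server. From these $n^{O(1)}$ responses it recovers the state in polynomial time, except on an event of probability $o(1)$.*

Condition (5) plays the role of the feature-rank condition in [1], and the attacker can test it from the baseline. The proof, in Supplement E, interpolates from integer to real multiplicities and then steers the head offline.

### 3.3 Recovering a Class or Client Deletion

Removing columns of $V$ cannot decrease its least singular value. A resolving pair therefore still resolves the data after a deletion. If $L$ is valid for both baselines, the attacker can run Theorem 1 before and after the event.

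The proof gives accuracy $L^{-C'r}$ for any constant $C'$, while resolved features are $L^{-O(r)}$-separated (Supplement C). The two lists can thus be matched. Their difference contains each deleted feature individually, whatever the size of the deletion.

## 4 Limits of Probing Attacks

For the lower bounds, let the features be independent and uniform on $[-d^{-1/2},d^{-1/2}]^d$, with arbitrary labels. These features are smoothed. The attacker has unlimited computation and no side information about the sample. It outputs at most $n$ vectors and *exposes* a record if one of them is within $1/10$ of its feature.

**Theorem 3 (precision and response lower bounds).** *Consider these features in the standard regime, and attackers holding at most $\sqrt n$ records at a time. Each conclusion holds with probability at least $1-2^{-d}$.*

*(a) There is a $b$-bit server with $b=\Omega(\log^2n/\log d)$ against which any attacker exposes at most $\sqrt n$ records, however many responses it receives.*

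*(b) For every $b\ge1$, there is a $b$-bit server against which $T\ge1$ responses expose $O(T(b+\log d))$ records.*

Part (a) matches Corollary 1(d) and Theorem 2. Part (b) shows that the response count in Corollary 1(c) is optimal up to $n^{o(1)}$ at its precision.

**Proof.** Suppose that, for fixed attacker randomness, the output list takes at most $2^B$ values. A ball of radius $1/10$ has volume at most $(2\pi e/d)^{d/2}10^{-d}$, so it covers at most a $4^{-d}$ fraction of the cube. A fixed list exposes at least $t$ records with probability at most

$$
\binom nt(n4^{-d})^t\le2^{-dt},
$$

because $n^2\le2^d$. By a union bound, at most $\lceil B/d\rceil$ records are exposed, except with probability $2^{-d}$.

For (b), round each head to a grid of spacing $2^{-b}/\sqrt D$ in $\mathcal W$. Heads have norm $O(1)$, so one response takes $O(d(b+\log d))$ bits. The counting bound gives the claim.

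For (a), we construct a server that stores few bits about the honest data. It first stores a point $\bar W$ within $1/n$ of the minimizer of $F$, using $O(D\log n)$ bits. By strong convexity, every head the attacker can induce lies in the ball about $\bar W$ of radius

$$
\varrho=2\sqrt n/\gamma+1/n=O(n^{-1/2}).
$$

Let $g=\sum_i\nabla\ell(\cdot;f_i,y_i)$. By (2), its Taylor polynomial of degree $j$ at $\bar W$ has error at most $10n(2\varrho)^{j+1}$ on this ball. In orthonormal coordinates, the polynomial has at most $D(D+1)^j$ coefficients, each bounded by $5n(2\sqrt D)^j$. Storing $O((j+1)\log n)$ bits per coefficient gives a polynomial $\widehat g$ with error at most $\epsilon=11n(2\varrho)^{j+1}$.

The server answers each probe with a minimizer of $\|\widehat g(Y)+\gamma Y+Q(Y)\|$ over the ball, using a fixed tie-breaking rule. This quantity is at most $\epsilon$ at the true head. The true gradient at the answer therefore has norm at most $2\epsilon$. By strong convexity, the answer has error at most

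$$
2\epsilon/\gamma\le n^{-(j+1)/3}
$$

for large $n$.

Take $j=\lfloor\log n/(3\log(D+1))\rfloor$. The precision is then $\Omega(\log^2n/\log d)$ bits. All responses depend on the honest data only through $B=O(d\,n^{1/3}\log^2n)$ stored bits, and $\lceil B/d\rceil\le\sqrt n$ for large $n$. ∎

## 5 Discussion and Conclusions

The loss function determines what exact unlearning can leak. A ridge head yields two moment matrices. A sufficiently precise softmax head yields every retained feature, and ownership checks do not prevent this. For smoothed data in the standard regime, the precision needed is $\Theta(\log^2n/\log d)$ bits.

The results are asymptotic, and we report no experiments. In particular, we do not show that float64 heads suffice on a given benchmark. The attacks need an intercept, the full head, and a quiet interval. They recover features and class sums, not raw inputs or individual labels. Theorem 1 uses near-duplicate records and Theorem 2 uses duplicates, so a server could detect either sequence.

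Theorem 3(a) suggests a defense: answer small updates from a low-degree surrogate of the honest objective. Its guarantee concerns this particular server and data distribution. It does not imply differential privacy, or that ordinary rounding to the same precision is safe.

# Supplementary Material

## A Gradient Access from Valid Records

**Lemma 1 (steering with inexact responses).** *Let $K\ge\max(P,8)$. Let $\Psi$ be a $C^2$ map from $\{U\in\mathbb R^P:\|U\|\le1/K\}$ to a Euclidean space. Suppose*

$$
\|\Psi'\|,\ \|\Psi''\|\le K,\qquad \|\Psi'(0)^*Z\|\ge\|Z\|/K\quad\text{for all }Z,
$$

*and that $\Psi$ can be evaluated with error $\eta\le K^{-10}$. After $P+1$ calibration evaluations, the following holds for every target $Y$ within $K^{-6}$ of $\Psi(0)$. Using $t$ more evaluations, one finds $U$ with*

$$
\|U\|\le2K^{-4},\qquad \|\Psi(U)-Y\|\le K^{-t}+2\eta .
$$

**Proof.** Forward differences with step $K^{-5}$ estimate each column of $\Psi'(0)$ within $K^{-4}/2+2\eta K^5\le K^{-4}$. The resulting matrix $J$ satisfies $\|J-\Psi'(0)\|\le K^{-3}$. Hence $JJ^\dagger=I$ and $\|J^\dagger\|\le2K$.

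Put $\chi(v)=\Psi(J^\dagger v)$. On $\|v\|\le K^{-5}$,

$$
\|\chi'(v)-I\|\le(K\cdot2K^{-4}+K^{-3})\,2K\le1/K .
$$

Starting from $v_0=0$, iterate $v_{j+1}=v_j+Y-\widetilde\chi(v_j)$, where $\widetilde\chi$ is the observed value. The iterates remain in the ball because

$$
\|v_{j+1}\|\le\|v_j\|/K+K^{-6}+\eta\le K^{-5}.
$$

The errors $\epsilon_j=\|\chi(v_j)-Y\|$ satisfy $\epsilon_{j+1}\le\eta+(\epsilon_j+\eta)/K$. Induction gives $\epsilon_t\le K^{-t}+2\eta$. Return $U=J^\dagger v_t$. ∎

**Proof of Proposition 1.** The attacker holds two blocks of $c$ records. In each block, record $a$ has label $a$ and feature $\bar f+Ue_a$. Each block has its own matrix $U\in\mathbb R^{d\times c}$, initially zero.

The Hessian $H$ of the total objective satisfies $L^{-1}I\preceq H\preceq4LI$. Every head has norm at most $2(n+2c)/\gamma\le6L^2$. Differentiating (3) twice therefore bounds the first two derivatives of the head, with respect to either block, by $L^{O(1)}$. It remains to verify the surjectivity condition of Lemma 1.

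Consider a block at $U=0$, with current head $W$. Write $\bar x=(1,\bar f)$, $p=p(W^\top\bar x)$, and $\Sigma=\operatorname{diag}(p)-pp^\top$. Let $\mathcal E=\partial_UQ$, so the derivative of the head is $-H^{-1}\mathcal E$.

For $X\in\mathcal W$, differentiating $x^\top X(p(W^\top x)-e_a)$ in $f$ gives column $a$ of the adjoint. Thus

$$
\mathcal E^*X=-X_f+(X_fp+W_f\Sigma X^\top\bar x)\mathbf 1^\top .
$$

The two terms are orthogonal because $X_f\mathbf 1=0$. Therefore

$$
\|\mathcal E^*X\|^2=\|X_f\|^2+c\,\|X_fp+W_f\Sigma X^\top\bar x\|^2. \tag{6}
$$

*The first block makes $W_f$ nondegenerate.* Let $Z\in\mathcal W$ have zero intercept row, and put $X=H^{-1}Z$. Then

$$
\|X_f\|\,\|Z\|\ge\langle X,Z\rangle\ge\|Z\|^2/(4L).
$$

By (6), $\|\mathcal E^*H^{-1}Z\|\ge\|Z\|/(4L)$. Lemma 1 thus applies to the map $U\mapsto W_f$, with some $K_1=L^{O(1)}$, $K_1\ge L$.

View the observed $W_f$ as a map $\mathbf 1^\perp\to\mathbb R^d$, and add $K_1^{-7}$ to each of its $c-1$ singular values. This is where $d\ge c-1$ is used. The resulting target is within $K_1^{-6}$ of the true $W_f$. Eight steering steps give a head with

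$$
\|W_fw\|\ge\tfrac12K_1^{-7}\|w\|\quad(w\perp\mathbf 1),\qquad \|W-W_0\|\le1 .
$$

Freeze the first block there.

*The second block controls the whole head.* Now $p_{\min}\ge e^{-2\|W\|}/c\ge L^{-O(1)}$. The matrix $\Sigma$ preserves $\mathbf 1^\perp$. On that subspace,

$$
w^\top\Sigma w=\min_{s\in\mathbb R}\sum_ap_a(w_a-s)^2\ge p_{\min}\|w\|^2 .
$$

Put $\tau=\|\mathcal E^*X\|$. Equation (6) gives $\|X_f\|\le\tau$ and $\|W_f\Sigma X^\top\bar x\|\le2\tau$. Since $X^\top\bar x\perp\mathbf 1$, it follows that $\|X^\top\bar x\|\le L^{O(1)}\tau$. The intercept row of $X$ is the transpose of $X^\top\bar x-X_f^\top\bar f$. Hence $\|X\|\le L^{O(1)}\tau$.

Lemma 1 now applies to the map from the second block to the entire head, with some $K_2=L^{O(1)}$, $K_2\ge K_1$. Take $\eta=2^{-b}\le K_2^{-t-10}$ and $\rho=K_2^{-7}$. Let $W_\circ$ be the current response, projected onto $\mathcal W$.

Given $Y$ within $\rho$ of $W_\circ$, use $t+2$ steps to find a batch whose true head is within $K_2^{-t-2}+2\eta$ of $Y$. The map $\nabla F+Q$ is $4L$-Lipschitz and vanishes at that head. The known matrix $-Q(Y)$ is therefore within $L^{-t}$ of $\nabla F(Y)$.

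Every submitted perturbation has norm at most $1/L$. Rounding the submitted features to $O(t\log L)$ bits can be absorbed into the evaluation error. ∎

## B Extracting the Weighted Moments

**Lemma 2 (nonvanishing weights).** *For each $m\ge1$, there is a set of at most $2m$ real numbers with the following property. If $u$ has distance at least $\zeta\in(0,1]$ from the set, then*

$$
|\psi^{(m)}(u)|\ge e^{-|u|}(\zeta/4)^m .
$$

**Proof.** The left side is even in $u$, so take $u\ge0$ and $s=e^{-u}\le1$. Differentiation gives

$$
\psi^{(m)}(u)=\frac{sA_m(s)}{(1+s)^{m+1}},\qquad A_1=1,\quad A_{m+1}=(m+1)sA_m-(1+s)(A_m+sA_m').
$$

Thus $\deg A_m\le m-1$ and $|A_m(0)|=1$. In terms of its complex roots, $|A_m(s)|=\prod_j|1-s/s_j|$.

Take the exceptional set to be $\{\pm\ln|s_j|\}$. Away from it, each factor is at least $\bigl|1-e^{-u-\ln|s_j|}\bigr|\ge\zeta/2$. The denominator is at most $2^{m+1}$, which gives the bound. ∎

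**Proof of Proposition 2.** After $W_\circ$ is fixed, put $\zeta=\rho/(8mL^2)$ and draw $\theta$ uniformly from $\{\zeta,2\zeta,\dots,4mL^2\zeta\}$. Then $\theta\le\rho/2$.

Each record violates the condition of Lemma 2 for at most $4m$ values of $\theta$. The total failure probability is at most $1/L$. Since $|u_i|\le2\|W_\circ\|+\ln c=O(\log L)$, the lemma gives $|a_i|\ge L^{-O(r)}$. The upper bound follows from (2).

Let $h_m$ be the homogeneous degree-$m$ part of the Taylor series of $h$. Choose $s=L^{-C_1}$ with $C_1$ large, so that $2m^2s\le\rho/2$. Evaluate $h(js\beta)$ within $s^{2m}$ for all $j\in\{0,\dots,2m\}$ and all $\beta\in\mathbb N^{k+1}$ with $|\beta|\le m$. These points lie in the accessible ball.

Fix $\beta$. Since $|\beta\cdot z_i|\le m$, equation (2) shows that truncating $t\mapsto h(ts\beta)$ at degree $2m$ changes its values on $[0,2m]$ by at most $3n(2m^2s)^{2m}$.

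The $j$th Lagrange polynomial for the nodes $0,\dots,2m$ has coefficient $\ell_1$-norm at most $(2m+1)\binom{2m}{j}$. The $t^m$ coefficient of the interpolant therefore estimates $s^mh_m(\beta)$ within

$$
(2m+1)4^m\bigl(s^{2m}+3n(2m^2s)^{2m}\bigr).
$$

Finally, for $|\alpha|=m$,

$$
\partial^\alpha h(0)=\sum_{\beta\le\alpha}(-1)^{m-|\beta|}\binom\alpha\beta h_m(\beta).
$$

The absolute values of these coefficients sum to $2^m$. The total error is at most

$$
(2m+1)8^m\bigl(s^m+3n(4m^4s)^m\bigr)\le\bigl(L^{O(1)}s\bigr)^m .
$$

This is below $L^{-Cr}$ when $C_1$ is large enough. ∎

## C Finite-Precision Decoding

**Proof of Proposition 3.** For $j=0,\dots,d$, arrange the $j$th coordinates of (4) into the matrix

$$
S_j=\bigl((\partial^{\alpha+\alpha'}h(0))_j\bigr)_{|\alpha|=|\alpha'|=r}=V\operatorname{diag}(a_ix_{ij})V^\top .
$$

Because $x_{i0}=1$ and $V$ has full column rank,

$$
B_j:=S_jS_0^\dagger=V\operatorname{diag}(x_{ij})V^\dagger .
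$$

The quantities $N$, $\|V\|$, $\|V^\dagger\|$, $\|S_j\|$, and $\|S_0^\dagger\|$ all have known upper bounds $L^{O(r)}$.

Thresholding the singular values of the estimated $S_0$ therefore identifies $n$. It also gives a rank-$n$ matrix within $2N\epsilon$ of $S_0$. For matrices of equal rank, Wedin's bound [15] implies

$$
\|\widehat S^\dagger-S^\dagger\|\le3\|\widehat S^\dagger\|\,\|S^\dagger\|\,\|\widehat S-S\|.
$$

We thus obtain every $B_j$ within $L^{O(r)}\epsilon$.

The features are separated, since for $i\ne l$,

$$
L^{-r}\le\|V(e_i-e_l)\|\le r\sqrt N\,\|f_i-f_l\|.
$$

Each vector $x_i$ or $x_i-x_l$ consequently has a coordinate of magnitude at least some $\delta_0=L^{-O(r)}$.

Draw $\xi$ uniformly from $\{1,\dots,L^3\}^{d+1}$. For each of these at most $n^2$ vectors, the inner product with $\xi$ has magnitude below $\delta_0/2$ with probability at most $L^{-3}$. With probability at least $1-1/L$, the numbers $\tau_i=\xi\cdot x_i$ and zero are therefore pairwise $\delta_0/2$-separated.

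The matrix $B=\sum_j\xi_jB_j$ has resolvent

$$
(\mu I-B)^{-1}=V\operatorname{diag}\bigl((\mu-\tau_i)^{-1}\bigr)V^\dagger+\mu^{-1}(I-VV^\dagger).
$$

Its norm is at most $L^{O(r)}$ outside the open discs of radius $\delta_0/8$ about $0,\tau_1,\dots,\tau_n$. By a Neumann series, the resolvent of the estimated $B$ exists there and differs from it by at most $L^{O(r)}\epsilon$.

Integrate around the discs. The estimate has exactly one eigenvalue near each $\tau_i$, and its other eigenvalues are near zero. The corresponding spectral projector is within $L^{O(r)}\epsilon$ of $E_i=Ve_ie_i^\top V^\dagger$. The identity

$$
x_{ij}=\operatorname{tr}(E_iB_j)
$$

now recovers every coordinate of every record to the claimed accuracy.

All matrices have order $N$, and all relevant spectral gaps are at least $L^{-O(r)}$. The computation takes time polynomial in $N$, $d$, and $r\log L$. ∎

## D Choosing a Resolving Projection

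It suffices to prove $\sigma_n(V)\ge L^{-O(r)}$ and then replace $L$ by a fixed power. Rounding $\Pi$ to $O(r\log L)$ bits preserves such a bound.

**Lemma 3 (smoothed Vandermonde matrices).** *Let the features be smoothed and let $\Pi$ select $k$ coordinates. If $n\le N\le L^2$, then $\sigma_n(V)\ge L^{-O(r)}$ with probability at least $1-1/L$.*

**Proof.** Write $w_i=\Pi f_i$. Using only the other records, choose a unit vector orthogonal to all columns of $V$ except the $i$th. It is the coefficient vector of a polynomial $P_i$ in $k$ variables, of degree at most $r$, that vanishes at every $w_l$ with $l\ne i$.

A univariate polynomial $g$ of degree at most $r$ satisfies $|g'|\le(r/\zeta)|g|$ outside a real set of measure at most $2r\zeta$. This follows from $g'/g=\sum_j(w-s_j)^{-1}$, and is trivial if $g=0$.

Apply this fact to each derivative $\partial^\alpha P_i$ in each coordinate, conditioning on all other coordinates. Take $\zeta=(2rknNL^2)^{-1}$. A union bound shows that all these inequalities hold with probability at least $1-1/L$. Chaining them gives

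$$
|\partial^\alpha P_i(w_i)|\le(r/\zeta)^r|P_i(w_i)|\qquad\text{for all }i,\alpha .
$$

Expand $P_i$ about $w_i\in[-1,1]^k$. Every monomial coefficient has magnitude at most $N(r/\zeta)^r|P_i(w_i)|$. The coefficient vector has unit norm, so $|P_i(w_i)|\ge N^{-3/2}(\zeta/r)^r$.

The coefficient vectors of $P_i/P_i(w_i)$ thus form a left inverse of $V$ with norm $L^{O(r)}$. ∎

**Proof of Corollary 1(a).** Take $k=1$, $r=n$, and $\Pi=\xi^\top/(dL^3)$, with $\xi$ uniform on $\{1,\dots,L^3\}^d$. As in Supplement C, the numbers $\Pi f_i$ are $L^{-O(1)}$-separated with probability at least $1-1/L$. Their Lagrange polynomials give a left inverse of $V$ with norm $L^{O(n)}$. Theorem 1 gives the costs. ∎

**Proof of Corollary 1(b).** Set

$$
j=\lceil8/\varepsilon\rceil,\qquad k=\Bigl\lfloor\frac{\varepsilon\log n}{8\log\log n}\Bigr\rfloor,\qquad \mu=\frac\delta4\,n^{-(j+2)/(jk)},\qquad R=3\sqrt{\log n}.
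$$

Let $\Gamma$ be a standard Gaussian $k\times d$ matrix, and put $w_i=\Gamma f_i$ and $\Pi=\Gamma/L$. Gaussian tail and density bounds show that, with probability $1-o(1)$,

$$
\|\Pi\|\le1,\qquad \|w_i\|\le R,\qquad \|w_i-w_l\|\ge\delta n^{-3}\quad(i\ne l).
$$

Call $l\ne i$ a *neighbor* of $i$ if $\|w_l-w_i\|\le\mu$. We first bound the number of neighbors.

Consider a tuple $(i_0,\dots,i_j)$ in which each feature after the first is at least $\delta/4$ from the affine span of its predecessors. Reveal $\Gamma$ successively on the spans of the differences from $f_{i_0}$. Each new image is conditionally Gaussian with covariance at least $(\delta/4)^2I$. All later indices are therefore neighbors of $i_0$ with probability at most

$$
(4\mu/\delta)^{jk}=n^{-j-2}.
$$

With probability at least $1-1/n$, this happens for no such tuple.

Greedy selection then shows that the features of the neighbors of any $i$ lie within $\delta/4$ of an affine space of dimension below $j$. Their projections onto that space are $\delta/2$-separated and lie in a unit ball. By volume, there are at most $\nu=(1+4/\delta)^j=O(1)$ neighbors.

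With $T_q$ the Chebyshev polynomial, define

$$
P_i(w)=\frac{T_q\bigl(1+(\mu^2-\|w-w_i\|^2)/(2R^2)\bigr)}{T_q\bigl(1+\mu^2/(2R^2)\bigr)}\prod_{l\text{ neighbor of }i}\frac{\|w-w_l\|^2}{\|w_i-w_l\|^2}.
$$

This equals one at $w_i$ and zero at its neighbors. At every other $w_l$, the Chebyshev numerator has magnitude at most one, and the product is at most $(2Rn^3/\delta)^{2\nu}=n^{O(1)}$. The denominator is at least $\frac12(1+\mu/R)^q$.

Some $q=O((R/\mu)\log n)$ therefore puts the matrix $(P_i(w_l))$ within $1/2$ of the identity. These polynomials have degree at most

$$
r=O\bigl(n^{(1+2/j)/k}\log^{3/2}n\bigr)=(\log n)^{O(1/\varepsilon)}.
$$

Their coefficients in the variable $w/L$ are at most $L^{O(r)}$. Hence $\sigma_n(V)\ge L^{-O(r)}$.

Finally, for large $n$,

$$
\binom{2r+k+1}{k+1}\le(2r+1)^{k+1}\le(2r+1)\,n^{1+2/j}(\log n)^{2k}\le(2r+1)\,n^{1+\varepsilon/2}.
$$

Theorem 1 gives the costs. ∎

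**Proof of Corollary 1(c) and (d).** Both cases use Lemma 3 and the inequality $\binom{2r+k+1}{k+1}\le(2r+1)\binom{2r+k}{k}$.

For (c), take $k=\lceil\log n/\log\log n\rceil$ and the least $r$ with $N\ge n$. Since $N\ge(r/k)^k$, we have $r=O(\log^2n)$. Minimality gives $N\le(k+1)n$. Thus

$$
\binom{2r+k}{k}\le2^kN=n^{1+o(1)}.
$$

For (d), take $r=\lceil2\log n/\log d\rceil$. For large $n$, we have $r\le\sqrt d$, so $\binom{r+d}{r}\ge(d/r)^r\ge n$. Choose the least $k\le d$ with $N\ge n$. Then $N\le(r+1)n$. Every monomial of degree $2r$ is a product of two monomials of degree $r$, so $\binom{2r+k}{k}\le N^2$.

Theorem 1 gives both rows. ∎

## E Attacker-Data Additions

**Proof of Theorem 2.** Choose $(\Pi,r)$ as in Corollary 1(d). By Propositions 2 and 3, it suffices to evaluate $\nabla F$ within $n^{-Cr}$, for a large constant $C$, on a ball of radius $L^{-O(1)}$.

*Analytic dependence on multiplicities.* Let $H=\nabla^2F(W_0)$. For $\omega\in\mathbb C^P$, consider the following map on the complexification of $\mathcal W$:

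$$
X\longmapsto X-H^{-1}\Bigl(\nabla F(W_0+X)+\sum_a\omega_a\nabla\ell_a(W_0+X)\Bigr).
$$

Its value at zero has norm at most $2\|\omega\|_1/\gamma$. By (2) and Cauchy's estimates, its derivative on $\|X\|\le\varrho\le1/4$ has norm $O(n\varrho+\|\omega\|_1)/\gamma$.

For a small constant $\varrho$ and some $R=\Omega(n)$, it is therefore a uniform contraction of this ball into itself whenever $\|\omega\|_1\le R$. Its fixed point is a uniform limit of holomorphic iterates. This defines a holomorphic function $W(\omega)$ with $\|W(\omega)-W_0\|\le1$ and

$$
\nabla F(W(\omega))=-\sum_a\omega_a\nabla\ell_a(W(\omega)). \tag{7}
$$

The function is real for real $\omega$. For $\omega\in\mathbb N^P$, strong convexity identifies it with the retrained head for the corresponding multiset.

*Interpolation.* Let $\Delta^\alpha$ denote unit forward differences, and form Newton's interpolant

$$
\mathcal I(\omega)=\sum_{|\alpha|\le M}\binom\omega\alpha\Delta^\alpha W(0).
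$$

It uses only the submitted multisets and reproduces every polynomial of total degree at most $M$.

For real $\|\omega\|_1\le1$, the sum $\sum_{|\alpha|=j}\bigl|\binom\omega\alpha\bigr|$ is at most the coefficient of $s^j$ in $(1-s)^{-\|\omega\|_1}$, which is at most one. Interpolation thus amplifies errors at the nodes by at most $\sum_{j\le M}2^j\le2^{M+1}$.

On $\|\omega\|_1\le M\le R/2$, the degree-$M$ Taylor remainder of $W$ is at most $2(M/R)^{M+1}$. The interpolant of the observed heads therefore approximates $W(\omega)$, for all real $\|\omega\|_1\le1$, within

$$
\eta=2^{M+2}\bigl(2^{-b}+2(M/R)^{M+1}\bigr).
$$

Suitable $M=O(r)$ and $b=O(r\log n)$ make $\eta\le n^{-C'r}$ for any prescribed constant $C'$. The number of multisets is

$$
\binom{P+M}{M}\le(P+1)^M=n^{O(1)}.
$$

*Offline steering.* The derivative of $W(\omega)$ at zero has columns $-H^{-1}\nabla\ell_a(W_0)$. Condition (5) and Cauchy's estimates verify the hypotheses of Lemma 1 with $K=L^{O(1)}$, $K\ge P$. Its domain $\|\omega\|\le1/K$ lies inside $\|\omega\|_1\le1$.

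Run that lemma using the interpolant for every evaluation. For any target $Y$ within $K^{-7}$ of the observed baseline, $O(r)$ steps find $\omega$ with $\|W(\omega)-Y\|\le3n^{-C'r}$. By (7), the known matrix $-\sum_a\omega_a\nabla\ell_a(Y)$ estimates $\nabla F(Y)$ within $12Ln^{-C'r}$.

For large $C'$, this is the required gradient access, and it uses no further responses. The remaining steps are those of Theorem 1. ∎
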